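# Convex Computation of the Reachable Set for Hybrid Systems with Control Inputs and Time-Varying Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a controlled system requires the set of states from which some control law reaches a goal whatever the environment does. Mohan, Shia and Vasudevan approximate this set by semidefinite programs for polynomial hybrid systems that have no control, no Zeno executions, and an uncertainty that is frozen between resets. This paper removes all three restrictions. When a control plays against a time-varying disturbance, the set is the winning region of a differential game, whose Isaacs inequality is not convex. We show that the region is nevertheless described exactly by a linear program, obtained by adding one averaging term to the Liouville equation. Its sums-of-squares hierarchy gives outer approximations that converge in volume. For uniform distributions on boxes, a degree polynomial in $1/\varepsilon$ resolves the game to tolerance $\varepsilon$. Exchanging the players gives convergent inner approximations together with a certified feedback law.

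## 1 Introduction

A walking robot must reach its goal although the terrain changes at every step and it may be pushed at any instant. Unlike a passive mechanism, it can react. The states from which it can succeed therefore form the winning region of a game, played on a hybrid system between a control and a disturbance. Hamilton–Jacobi and viability methods characterize such regions [2, 3], but their standard implementations grid the state space.

Occupation measures offer a convex alternative when there is only one player. They give convergent outer approximations for controlled polynomial systems [4] and their hybrid counterparts [5]. Related programs give inner approximations when there is a time-varying disturbance but no control [6]. When both inputs are present, sums-of-squares (SOS) methods search jointly for a certificate and a controller [7, 8]. These problems are bilinear, and their solutions are not guaranteed to approach the winning region.

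The closest earlier work is that of Mohan, Shia and Vasudevan [1]. They consider uncontrolled hybrid systems without Zeno executions, in which a random parameter is redrawn at each reset. Their main theorem asserts that a hierarchy of semidefinite programs (SDPs) converges from outside to the set of states that reach a target for all parameter values. It gives no rate, and control is left to future work. A sequel treats reachability with a prescribed probability [9].

This paper extends that theorem to hybrid differential games. The disturbance becomes an argument of the certificate, and the program treats it as if it were redrawn at the times of a Poisson process. Although the rate of this process is fixed, the program is exact against *all* measurable disturbances. A weight in the guard constraint accommodates Zeno executions. Theorem 9 proves convergence with a degree bound, and Corollary 10 deduces an algebraic rate for the original hierarchy. To the best of our knowledge, no convergent convex hierarchy was available for these games even with a single mode. We also correct [1]: its theorem needs a hypothesis that excludes grazing (§6.2).

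Several ingredients are borrowed. Averaging a certificate over the uncertainty comes from [1]. Poisson randomization of an input is used in stochastic control [10], and its connections with reachability and viability are studied in [11, 12]. Our proof also uses the normal condition for discriminating sets [13] and extremal aiming [14]. Convergence rates for moment problems are usually derived from an effective Positivstellensatz [15–17]. Our certificates have an exponentially large range, so that route would give an exponential degree, and we construct the squares directly.

Section 2 defines the game and Section 3 gives the linear programs. Section 4 proves convergence of the SDPs, and Section 5 treats inner approximations and feedback. Section 6 contains examples and Section 7 concludes. The certificates are constructed in the appendix.

## 2 Preliminaries

This section fixes the notation, the systems, and the set to be computed.

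### 2.1 Notation

The pairing $\langle\mu,v\rangle$ integrates $v$ over the variables of $\mu$. Supports are denoted by $\operatorname{spt}$, open Euclidean balls by $B(z,r)$, and Lebesgue measure by $\lambda$. The distance to the empty set is infinite. For families of sets indexed by modes, inclusions hold mode by mode and volumes are summed. *The cube* is $[-1,1]^n$ in the relevant dimension, and $\mathcal T=[0,T]$.

### 2.2 Controlled Quasi-Uncertain Hybrid Systems

**Definition 1.** A system $\mathcal H$ has finitely many modes $j\in\mathcal J$ and edges $e\in\mathcal E$, with the following data.

- Each mode has nonempty compact sets $D_j,\Theta_j,U_j,\Omega_j$ of states, parameters, controls and disturbances, and dynamics $\dot x=f_j(t,x,\theta,u,\omega)$.
- The parameter $\theta$ is drawn on entry to mode $j$ from a probability measure $\mu_{\theta_j}$ with support $\Theta_j$. It is constant until the next transition.
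- Each edge $e=(j,k)$ has a compact guard $G_e\subset D_j\times\mathbb R^{l_e}$ and a reset $R_e:G_e\to D_k$. In $(x,y)\in G_e$, the variable $y$ is an impulsive control, which may be absent.
- Each mode has a compact, possibly empty, target $Y_j\subset\mathcal T\times D_j$.

The choices $Y_j=\{T\}\times X_{(T,j)}$ and $Y_j=\mathcal T\times X_{(T,j)}$ give fixed and free terminal time.

**Assumption 2.** The maps $f_j,R_e$ are polynomial, and each velocity set $f_j(t,x,\theta,U_j,\omega)$ is convex. Each set above is defined by finitely many polynomial inequalities $g_i\ge0$, except that targets may be finite unions of such sets. After scaling, all these sets and $\mathcal T$ lie in the cube, and their descriptions include $1-\xi_i^2\ge0$ for every coordinate $\xi_i$.

Without convexity, the results hold for relaxed controls, as in [4].

Write $z=(t,x,\theta)$, $Z_j=\mathcal T\times D_j\times\Theta_j$ and $F_j=(1,f_j,0)$. Outside $[-2,2]^{\dim z}$, evaluate $F_j$ at the nearest point of that box. Let $L\ge1$ bound every $|F_j|$ and its Lipschitz constant.

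A *chain* is a sequence of transitions, each starting in the mode and at the state where its predecessor ends. We call $\mathcal H$ *non-Zeno* if it has no infinite chain. An infinite chain is a Zeno execution of duration zero, so the systems of [1] are non-Zeno. Conversely, Lemma 5 bounds the number of transitions of a non-Zeno system.

### 2.3 Problem Description

Fix a mode, a starting point $(t_0,x_0)$ and a parameter $\theta$. A *strategy* assigns to every Borel signal $\omega:\mathcal T\to\Omega_j$ an absolutely continuous solution on $[t_0,T]$ of
$$\dot x\in f_j(t,x,\theta,U_j,\omega(t)),\qquad x(t_0)=x_0 .$$
It must be nonanticipative: signals that agree almost everywhere on $[0,t]$ receive solutions that agree up to time $t$. Thus the controller knows the current parameter and disturbance, but not their future values.

For a family $A$ of sets $A_j\subset\mathcal T\times D_j$, let
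$$Y_j(A)=Y_j\cup\{(t,x)\mid \exists\, e=(j,k),\ \exists\, y:\ (x,y)\in G_e,\ (t,R_e(x,y))\in A_k\}.$$
For $\varepsilon\ge0$, let $\operatorname{Pre}^\varepsilon(A)_j$ consist of the points $(t_0,x_0)\in\mathcal T\times D_j$ with the following property. For every $\theta\in\Theta_j$ there is a strategy such that, for every signal, some $\tau\in[t_0,T]$ satisfies
$$\operatorname{dist}(x(t),D_j)\le\varepsilon\ \text{ on }[t_0,\tau],\qquad (\tau,x(\tau))\text{ is within }\varepsilon\text{ of a point of }Y_j(A).$$
This operator is monotone, so there is a largest family $W^\varepsilon$ with $W^\varepsilon\subset\operatorname{Pre}^\varepsilon(W^\varepsilon)$. Such fixed-point definitions are customary for hybrid games [3]. Put $W=W^0$. The *backwards reachable set* $X_0$, and its version $X_0^\varepsilon$ with tolerance $\varepsilon$, have components
$$X_{(0,j)}=\{x\mid(0,x)\in W_j\},\qquad X^\varepsilon_{(0,j)}=\big\{x\in D_j\mid \operatorname{dist}\big(x,\{x'\mid(0,x')\in W^\varepsilon_j\}\big)\le\varepsilon\big\}.$$

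**Remark 3.** By the next lemma $Y_j(W)$ is closed, so the controller can end each visit to a mode on first reaching that set. Hence $X_0$ is the set from which it can remain in the domains and force either arrival at the target or infinitely many transitions. The second outcome is impossible for non-Zeno systems.

A transition may be declined if the trajectory can continue in $D_j$. For a system of [1] whose trajectories cannot continue in $D_j$ after meeting a guard, $X_0$ is exactly the uncertain backwards reachable set studied there.

**Lemma 4.** The family $W$ is compact, and $\lambda(X_0^\varepsilon\setminus X_0)\to0$ as $\varepsilon\to0$.

*Proof.* Let $A^\varepsilon$ be nondecreasing in $\varepsilon$, and put $A=\bigcap_{\varepsilon>0}\overline{A^\varepsilon}$. We claim that
$$\bigcap_{\varepsilon>0}\overline{\operatorname{Pre}^\varepsilon(A^\varepsilon)}\subset\operatorname{Pre}^0(A).\tag{1}$$
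Approximate a point of the left side by points $(t_n,x_n)\in\operatorname{Pre}^{1/n}(A^{1/n})_j$. Fix $\theta$ and corresponding strategies, and extend their solutions as constants before $t_n$. These solutions are uniformly bounded and Lipschitz.

Fix one nonprincipal ultrafilter on $\mathbb N$. For each signal, take the limit along it of the solutions and of the times $\tau_n$. A uniform limit of solutions is a solution, because the velocity sets are compact, convex and continuous in the state [21]. The same ultrafilter is used for all signals, so the limit is nonanticipative. The limiting solution stays in $D_j$ until the limiting time. It is then in $Y_j(A)$, by compactness of the targets and guards and continuity of the resets. This proves (1).

For $A^\varepsilon=W^\varepsilon$ we obtain $A\subset\operatorname{Pre}^0(A)$, hence $A\subset W$. Since $W\subset W^\varepsilon$, equality holds. The compact sets $X_0^\varepsilon$ therefore decrease to $X_0$. ∎

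## 3 Problem Formulation

This section characterizes $X_0$ by a pair of linear programs. Choose any probability measure $\nu_j$ with support $\Omega_j$. For a $C^1$ function $v_j(z,\omega)$, define
$$\mathcal L_jv_j=\nabla_zv_j\cdot F_j+\langle\nu_j,v_j\rangle-v_j,\qquad \bar v_j(t,x)=\langle\mu_{\theta_j}\otimes\nu_j,v_j\rangle .$$
The operator $\mathcal L_j$ generates the flow in which $\omega$ is redrawn from $\nu_j$ at rate one. We abbreviate $\bar v_k(t,R_e(x,y))$ to $\bar v_k\circ R_e$.

Fix a weight $\beta\in(0,1]$. Throughout, $\beta=1$ is allowed only when $\mathcal H$ is non-Zeno.

### 3.1 The primal

The unknowns are nonnegative measures $\mu_{0_j}$ on $D_j$, $\mu_j$ on $Z_j\times U_j\times\Omega_j$, $\mu_{Y_j}$ on $Y_j\times\Theta_j\times\Omega_j$, and $\mu_{G_e}$ on $\mathcal T\times G_e\times\Theta_j\times\Omega_j$. Problem $(P)$ maximizes $\sum_j\mu_{0_j}(D_j)$ subject to $\mu_{0_j}\le\lambda$ and the Liouville equation
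$$\sum_j\big(\langle\mu_{0_j},\bar v_j(0,\cdot)\rangle+\langle\mu_j,\mathcal L_jv_j\rangle\big)=\sum_j\langle\mu_{Y_j},v_j\rangle+\sum_{e=(j,k)}\langle\mu_{G_e},v_j-\beta\,\bar v_k\circ R_e\rangle\tag{2}$$
for all $C^1$ families $v$.

### 3.2 The dual

Problem $(D)$ minimizes $\sum_j\int_{D_j}w_j\,d\lambda$ over $C^1$ functions $v_j$ and continuous functions $w_j$, subject to
$$
\begin{aligned}
-\mathcal L_jv_j&\ge0&&\text{on }Z_j\times U_j\times\Omega_j,&&\text{(3a)}\\
v_j&\ge0&&\text{on }Y_j\times\Theta_j\times\Omega_j,&&\text{(3b)}\\
v_j-\beta\,\bar v_k\circ R_e&\ge0&&\text{on }\mathcal T\times G_e\times\Theta_j\times\Omega_j,\quad e=(j,k),&&\text{(3c)}\\
w_j-1-\bar v_j(0,\cdot)&\ge0&&\text{on }D_j,&&\text{(3d)}\\
w_j&\ge0&&\text{on }D_j.&&\text{(3e)}
\end{aligned}
$$
With no inputs, fixed terminal time and $\beta=1$, this is the dual program of [1], with its scalar $q$ absorbed into $v$.

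**Lemma 5.** There are polynomials $h_j(t,x)$ that satisfy (3a)–(3c) strictly. If $\mathcal H$ is non-Zeno, the number of transitions of an execution that remains in the domains is uniformly bounded.

*Proof.* For $\beta<1$, take $h_j=1+T-t$. It remains to treat a non-Zeno system with $\beta=1$.

Consider sequences of transitions with matching modes. Call the distance from the end of one transition to the start of the next a *gap*. There are $N$ and $\delta>0$ such that every such sequence of length $N$ has a gap exceeding $\delta$. Otherwise compactness and a diagonal argument would give an infinite chain.

Let $r_j(x)$ be the supremum of
$$\text{length}-(N/\delta)\cdot\text{sum of gaps}$$
over all finite sequences beginning in mode $j$, including the empty one. Here the distance from $x$ to the start of the first transition also counts as a gap. Splitting a sequence into blocks of length $N$ gives $0\le r_j\le N$. The function $r_j$ is Lipschitz, and prepending a transition gives $r_j(x)\ge1+r_k(R_e(x,y))$ on $G_e$.

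Approximate $r_j$ within $1/4$ by a polynomial $\tilde r_j$, and set $h_j=\tilde r_j+C(1+T-t)$ with $C$ large. Then $h$ is positive, decreases strictly along flows, and drops by at least $1/2$ at each transition. It is also bounded, so both assertions follow. ∎

The next lemma turns a certificate into a feedback law for the disturbance.

**Lemma 6.** Let $v$ satisfy (3a)–(3c) with a margin $c>0$, and put $\underline v_j(z)=\min_{\omega\in\Omega_j}v_j(z,\omega)$.

(i) Suppose that $\omega$ is set to a minimizer of $v_j(z,\cdot)$ initially and at sufficiently frequent instants, and is held constant in between. Then, for every control, $\underline v_j(z(t))$ does not exceed its initial value while the state remains in $D_j$.

(ii) If $z\in Z_j$ and $\underline v_j(z)<0$, then $(t,x)\notin Y_j$, and every transition from $z$ leads to a point where $\bar v_k\le\underline v_j(z)-c$.

*Proof.* At an update, the chosen $\omega$ satisfies $v_j-\langle\nu_j,v_j\rangle\le0$. By uniform continuity, this difference stays below $c$ for a time independent of the state and control. During that time, (3a) gives
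$$\tfrac{d}{dt}v_j(z(t),\omega)\le v_j-\langle\nu_j,v_j\rangle-c\le0 .$$
Updates do not increase $v_j$, which proves (i). For (ii), evaluate (3b) and (3c) at a minimizing $\omega$. The latter gives $\bar v_k\le(\underline v_j-c)/\beta\le\underline v_j-c$. ∎

**Lemma 7.** Every feasible point of $(D)$ satisfies $w_j\ge1$ on $X_{(0,j)}$.

*Proof.* By (3d), it suffices to show $\bar v\ge0$ on $W$. Replacing $v$ by $v+\eta h$ and then letting $\eta\downarrow0$, we may assume a margin $c>0$.

Suppose that the minimum $v_*$ of $\bar v$ on $W$ is negative, and is attained at $(t_0,x_0)\in W_j$. Choose $\theta$ with $\underline v_j(t_0,x_0,\theta)\le v_*$, and a strategy witnessing $(t_0,x_0)\in\operatorname{Pre}^0(W)_j$. Nonanticipativity allows us to construct, one holding interval at a time, a signal that follows the rule of Lemma 6 against this strategy.

The resulting trajectory stays in $D_j$ until it reaches $Y_j(W)$, and it arrives there with $\underline v_j\le v_*$. By Lemma 6(ii) it is not in $Y_j$. Hence a transition leads to a point of $W$, at which $\bar v\le v_*-c$. This contradicts minimality. ∎

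**Theorem 8.** Problems $(P)$ and $(D)$ both have value $\lambda(X_0)$. Problem $(P)$ has a solution, and in every solution $\mu_{0_j}$ is Lebesgue measure restricted to $X_{(0,j)}$.

*Proof.* By Lemma 7, the value of $(D)$ is at least $\lambda(X_0)$. Lemma 14 of the appendix and Lemma 4 give the opposite inequality.

Taking $v=h$ and $w$ a large constant makes every constraint strictly positive on its compact set. Under this Slater condition, a convex program with finite value has no duality gap and its Lagrange dual is attained [22, §8.6]. The Lagrange dual of $(D)$ is $(P)$.

Finally, insert $v=-\Psi$ from Lemma 14 into (2). This gives $\sum_j\langle\mu_{0_j},\bar\Psi_j(0,\cdot)\rangle\le0$. Hence every feasible $\mu_0$ is carried by $X_0^{C\varepsilon}$ for all small $\varepsilon$, and therefore by $X_0$. Since $\mu_0\le\lambda$, it has mass $\lambda(X_0)$ only if it equals $\lambda$ on $X_0$. ∎

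## 4 Numerical Implementation

This section replaces $(D)$ by finite-dimensional programs. For $S=\{g_1\ge0,\dots,g_r\ge0\}$ and $g_0=1$, let
$$Q_d(S)=\Big\{\sum_{i=0}^rg_i\sigma_i\ \Big|\ \sigma_i\text{ is SOS},\ \deg(g_i\sigma_i)\le d\Big\}.$$
Problem $(D_d)$ restricts $v_j,w_j$ to polynomials of degree at most $d$. It requires each left side in (3) to belong to $Q_d$ of the corresponding set, with one constraint for each piece of a target. This is a single SDP, whose data are the polynomials describing $\mathcal H$ and moments of $\lambda|_{D_j}$, $\mu_{\theta_j}$ and $\nu_j$.

Let $m(\rho)$ be the infimum of $\mu_{\theta_j}(B(\theta,\rho))$ and $\nu_j(B(\omega,\rho))$ over all $j$, $\theta\in\Theta_j$ and $\omega\in\Omega_j$. Compactness and full support give $m(\rho)>0$ for $\rho>0$.

**Theorem 9.** Let $\mathcal H$ satisfy Assumption 2. Let $0<\beta<1$, or let $\beta=1$ and $\mathcal H$ be non-Zeno. There are constants $c,C>0$ such that $(D_d)$ is feasible whenever
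$$0<\varepsilon\le c,\qquad d\ge\big(\varepsilon\, m(c\varepsilon^3)\big)^{-C}.$$
For such $\varepsilon$ and $d$, take any feasible point whose cost is within $1/d$ of the optimal value. Let $X_{0,d}$ have components $\{x\in D_j\mid w_j(x)\ge1\}$. Then
$$X_0\subset X_{0,d},\qquad \lambda(X_{0,d}\setminus X_0)\le\sum_j\|w_j-\mathbf 1_{X_{(0,j)}}\|_{L^1(D_j)}\le\lambda(X_0^\varepsilon\setminus X_0)+\varepsilon .$$
In particular, $\lambda(X_{0,d}\setminus X_0)\to0$ as $d\to\infty$.

*Proof.* Lemma 7 and (3e) give $w_j\ge\mathbf 1_{X_{(0,j)}}$. This proves the inclusion and the first inequality. It also identifies the sum of the $L^1$ norms with the cost minus $\lambda(X_0)$.

Apply Lemma 14 with a sufficiently small constant multiple of $\varepsilon$. For $d$ as stated, the optimal value is at most $\lambda(X_0^\varepsilon)+\varepsilon/2$, and $1/d\le\varepsilon/2$. This proves the second inequality. Convergence follows from Lemma 4. ∎

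The term $\lambda(X_0^\varepsilon\setminus X_0)$ measures the sensitivity of the game itself. For the systems of [1], it always decays algebraically.

**Corollary 10.** Suppose that $m(\rho)$ is bounded below by a power of $\rho$ for small $\rho$, as it is for uniform distributions on boxes. If $\lambda(X_0^\varepsilon\setminus X_0)=O(\varepsilon^a)$ for some $a>0$, then
$$\lambda(X_{0,d}\setminus X_0)=O(d^{-\gamma})\quad\text{for some }\gamma>0 .$$
The hypothesis on $X_0^\varepsilon$ holds for every non-Zeno system in which all $U_j,\Omega_j$ are singletons.

*Proof.* For the first assertion, take $\varepsilon$ to be a small negative power of $d$ in Theorem 9.

For the second, let $N$ exceed the bound on transitions in Lemma 5. Let $A^\varepsilon$ result from $N$ applications of $\operatorname{Pre}^\varepsilon$ to $(\mathcal T\times D_j)_j$. Then $W^\varepsilon\subset A^\varepsilon$, and $A^0=W$ because no execution makes $N$ transitions. Iterating (1) gives $\bigcap_{\varepsilon>0}\overline{A^\varepsilon}=W$.

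For $\varepsilon\le1$, the arcs in the definition of $A^\varepsilon$ stay in a box on which $f_j$ is polynomial. They are described by a bounded number of short-time analytic flows. The family $A^\varepsilon$ is therefore definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$ [23].

If $X_{(0,j)}$ is empty, then so is $X^\varepsilon_{(0,j)}$ for small $\varepsilon$. Otherwise
$$\sup\{\operatorname{dist}(x,X_{(0,j)})\mid(0,x)\in A_j^\varepsilon\}$$
is definable and tends to zero, so it is $O(\varepsilon^a)$ for some $a\in(0,1]$. Finally, the $r$-neighbourhood of a compact subanalytic set with empty interior has volume $O(r)$ [24]. Apply this to $\partial X_{(0,j)}$. ∎

## 5 Extensions

This section obtains inner approximations and a controller by exchanging the players. Suppose that there is no impulsive control and that the sets $f_j(t,x,\theta,u,\Omega_j)$ are convex. Let $O_j\subset\mathcal T\times D_j$ be compact semialgebraic unsafe sets.

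A *sampled law* updates $u$ periodically and at transitions, using the history of states and parameters, and holds it constant in between. Call such a law *safe from* $(x,\theta)$ if every execution starting there at time zero avoids $O$ and has finitely many transitions. Executions are followed for as long as they remain in the domains, and the environment chooses the disturbance, the later parameters and the transitions. Let $X_{\rm safe}$ be the family of pairs $(x,\theta)$ from which some sampled law is safe.

To express reachability with forced transitions, let $O_j$ contain $\{T\}\times(D_j\setminus X_{(T,j)})$ and, at all times, the part of $\partial D_j$ outside the guards. A safe law then brings every execution to the target.

Define a system $\mathcal H^*$ with state $(x,\theta)$, no parameter, control $\omega$, disturbance $u$ and targets $O_j\times\Theta_j$. Its guards are $G_e\times\Theta_j\times\Theta_k$, and its resets are $(x,\theta,\theta')\mapsto(R_e(x),\theta')$. Thus the next parameter is its impulsive control.

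**Theorem 11.** Let $(v,w)$ be as in Theorem 9 for $\mathcal H^*$. If $w_j(x,\theta)<1$, then the feedback
$$u\in\operatorname*{argmin}_{u'\in U_k}v_k(t,x,\theta,u')\qquad\text{in the current mode }k$$
is safe from $(x,\theta)$ for every sufficiently small sampling period. Moreover, $\lambda(X_{\rm safe}\setminus\{w<1\})\to0$ as $d\to\infty$, with the bound of Theorem 9 for $\mathcal H^*$.

*Proof.* By (3d), $\bar v_j(0,x,\theta)<0$. This remains true after adding a small multiple of $h$, which creates a margin $c$ and does not change the minimizers. Since $\mathcal H^*$ has no parameter, $\underline v\le\bar v$. By Lemma 6, $\underline v$ stays negative along the execution, so $O$ is avoided. Its value on entry to a mode falls by at least $c$ at each transition. It is bounded, so there are finitely many transitions.

Let $X_0^*$ be the backwards reachable set of $\mathcal H^*$. From a point of $X_0^*$, the environment's strategies can be played against any sampled law, one holding interval at a time. The resulting execution meets $O$ or has infinitely many transitions. Hence $X_{\rm safe}\cap X_0^*=\emptyset$, and
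$$X_{\rm safe}\setminus\{w<1\}\subset\{w\ge1\}\setminus X_0^* .$$
Theorem 9 completes the proof. ∎

## 6 Examples

The following examples explain the form of the certificate and the hypotheses.

### 6.1 A game in which smooth Isaacs certificates fail

Let $T=1$, $D=U=\Omega=[-1,1]$, $Y=\{1\}\times[-\frac18,\frac18]$, and
$$\dot x=(1-t)u+t\omega .$$
Two signals that agree until time $1/2$ and then equal $+1$ and $-1$ produce endpoints at least $1/2$ apart. Thus $X_0=\emptyset$, and $\lambda(X_{0,d})\to0$.

A classical certificate is a $C^1$ function $V(t,x)$, nonnegative on $Y$, that satisfies the Isaacs inequality
$$V_t+(1-2t)|V_x|\le0 .$$
For $\eta>0$, solve $\dot x=-(2t-1)V_x/\sqrt{V_x^2+\eta^2}$ backwards from $x(1)=0$ to time $1/2$. Along this path $|x|\le1/4$ and $\frac{d}{dt}V\le\eta$. Letting $\eta\to0$ gives a point $|x_1|\le1/4$ with $V(\frac12,x_1)\ge0$.

Before time $1/2$, the function $V$ is nonincreasing along every path with $|\dot x|\le1-2t$. Hence $V(0,x)\ge0$ whenever $|x-x_1|\le1/4$. Every classical certificate therefore has volume error at least $1/2$. The linear program $(D)$ is exact here, while the nonconvex smooth Isaacs inequality is not.

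### 6.2 A grazing trajectory

Take $T=3/4$, with no inputs or uncertainty. Mode 1 has $D_1=[0,\frac14]$ and $\dot x=1$. Its guard $\{\frac14\}$ resets to $(-\frac14,\frac18)$ in mode 2, where
$$D_2=\{x_1^2+(x_2-\tfrac12)^2\le\tfrac14\},\qquad f_2=(1,4x_1).$$
The guard $\{(0,0)\}\subset\partial D_2$ leads to a stationary mode with no target. The only target is $\{T\}\times(D_2\cap\{x_2\ge\frac18\})$.

Every trajectory from $D_1$ follows $x_2=2x_1^2$ and touches the second guard. Under the forced transitions of [1], no point of $D_1$ succeeds. However, the parabola stays in $D_2$ for $|x_1|\le1/2$, and following it until time $T$ reaches the target. By Lemma 7, every feasible point of $(D)$ has $w_1\ge1$ on all of $D_1$. The convergence theorem of [1] therefore needs a condition such as the one in Remark 3.

### 6.3 Dependence on the distribution

Let $\dot x=\theta\in[0,1]$, $D=[-1,1]$, $T=1$ and $Y=\{1\}\times[0,1]$, so that $X_0=\{0\}$. Let $\varepsilon_d\le1/2$ be any sequence decreasing strictly to zero. Choose nondecreasing constants $C_d\ge1$ such that $\max_{[0,1]}|g|\le C_d\int_{1/2}^1|g|$ for polynomials of degree at most $d$. Let $\mu_\theta$ spread mass $2^{-d-1}/C_d$ uniformly on $(\varepsilon_{d+1},\varepsilon_d]$ for each $d\ge1$, and the remaining mass uniformly on $(\varepsilon_1,1]$.

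For a feasible point of $(D_d)$ and $x\in[-\varepsilon_d,0]$, the polynomial $g=v(0,x,\cdot)$ is nonnegative on $[\varepsilon_d,1]$. Therefore
$$\langle\mu_\theta,g\rangle\ge(\tfrac12-2^{-d})\int_{1/2}^1g\ge0 ,$$
and $w(x)\ge1$. The volume error is at least $\varepsilon_d$, so no rate holds uniformly over distributions with a given support.

## 7 Conclusions

The winning region of a polynomial hybrid differential game is the solution of a linear program. Its SDP hierarchy converges from outside, and the hierarchy with the players exchanged gives inner approximations and certified feedback.

The exponent in the degree bound has not been optimized, and we report no numerical experiments. The controller is assumed to know the current parameter. A hidden parameter can be treated conservatively as a disturbance in Section 5, but an exact treatment is not given here.

## Appendix A. Existence of solutions

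We construct nearly optimal points of $(D_d)$. First we delete small balls from the domains until the controller can approximately win from what remains. Each deleted ball then contributes one bump function to a certificate, as in Perron's method.

Let $\varepsilon>0$ be small, and put
$$c_0=\frac1{16L},\qquad\kappa=c_0^2\varepsilon^3,\qquad\rho=\frac\kappa8,\qquad\Lambda=\frac1{\rho\,m(\rho)} .$$
Constants, including those in $\Lambda^{O(1)}$, are independent of $\varepsilon$ and of the step of the construction.

For a compact family $K\subset Z$, let
$$A(K)_j=\{(t,x)\mid(t,x,\theta)\in K_j\text{ for all }\theta\in\Theta_j\}.$$
Call $z_0\in K_j$ *removable* if both of the following hold:

- **(R1)** Its $(t,x)$ component has distance greater than $3\varepsilon$ from $Y_j(A(K))$.
- **(R2)** There are a unit vector $p$ and $\omega_0\in\Omega_j$ such that $B(z_0+\varepsilon p,\varepsilon)\cap K_j=\emptyset$ and $p\cdot F_j(z_0,u,\omega_0)\ge\varepsilon$ for all $u\in U_j$.

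Start with $K^1=Z$. While $K^l$ has a removable point $z_l$, delete $B(z_l,\rho)$ from its mode to obtain $K^{l+1}$. The centres in each mode are $\rho$-separated, so the process stops after $N\le\Lambda^{O(1)}$ steps. Write $K=K^{N+1}$ and $A=A(K)$.

**Lemma 12.** There is a constant $C$ such that $A\subset W^{C\varepsilon}$.

*Proof.* We show that $A\subset\operatorname{Pre}^{C\varepsilon}(A)$. A point of $A_j$ and any parameter give a starting point in $K_j$. Extend signals beyond $T$ by a fixed value.

At intervals of length $\eta=\varepsilon^2$, choose a point $z_0\in K_j$ nearest to the current state $z$, and put $\delta=|z-z_0|$. If $z_0$ violates (R1), stop and use a constant control thereafter. Otherwise, let $\delta'$ denote the distance to $K_j$ at the next instant, and proceed as follows.

If $\delta<\varepsilon$, use any constant control. Then $\delta'\le\varepsilon+L\eta\le2\varepsilon$.

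If $\delta\ge\varepsilon$, put $p=(z-z_0)/\delta$. The ball in (R2) lies in $B(z,\delta)$ and so misses $K_j$. Since $z_0$ is not removable, each $\omega$ admits a control $u(\omega)$ with $p\cdot F_j(z_0,u(\omega),\omega)<\varepsilon$. Taking the first suitable element of a dense sequence in $U_j$ makes this choice Borel. Under the control $u(\omega(t))$,
$$\delta'^2\le\delta^2+2\eta\delta(\varepsilon+L\delta+L^2\eta)+L^2\eta^2\le(1+7L^2\eta)\,\delta^2 .$$

This defines a nonanticipative strategy. At every sampling instant $t\le2$ up to and including the stop, $\delta\le C_1\varepsilon$, where $C_1=2e^{7L^2}$. Since $\delta\ge t-T$ and $T\le1$, the stop occurs at some time $\tau'\le T+C_1\varepsilon$. Until then the trajectory is within $O(\varepsilon)$ of $D_j$. At time $\tau'$ it is within $(C_1+3)\varepsilon$ of $Y_j(A)$. Take $\tau=\min(\tau',T)$. ∎

We next describe how smooth certificates are converted into polynomial ones. Call a smooth function *regular* if, on the cube,
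$$|\partial^\alpha\varphi|\le\Lambda^{C(1+|\alpha|)}(\alpha!)^2\quad\text{for all }\alpha .$$
This is a Gevrey condition of order two [25]. By the Leibniz and Faà di Bruno formulas, each of the following operations preserves it, with a larger constant $C$:

- products, sums of $\Lambda^{O(1)}$ terms, and partial integration against a probability measure;
- composition with a fixed univariate function that is uniformly Gevrey of order two;
- taking a square root, at points where the function is at least $\Lambda^{-O(1)}$.

The function $E(\sigma)=e^{-1/(2\sigma)}$, extended by zero for $\sigma\le0$, is Gevrey of order two, and so is $E(\sigma)/\sigma$. Hence regular cutoff functions exist at scale $\Lambda^{-O(1)}$. Each regular function below is built by a bounded number of these operations.

Write $P\succeq0$ on $S=\{g_i\ge0\}$ if, on the whole cube, $P=\sum_{i\ge0}g_i\sigma_i$ with $g_0=1$, where each $\sigma_i$ is an integral of squares of uniformly regular functions against a nonnegative measure of mass at most $\exp(\Lambda^{O(1)})$. Write $P\succeq P'$ for $P-P'\succeq0$.

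The penalty in part (i) below follows standard proofs of Putinar's theorem; see [16]. Nonpolynomial squares are also used in [18], and the Chebyshev identities in part (iii) in [19].

**Lemma 13.**

(i) Let $\chi,P$ be regular. If $P\ge\Lambda^{-O(1)}$ at every point of $S$ within distance $\rho$ of $\operatorname{spt}\chi$, then $\chi^2P\succeq0$ on $S$.

(ii) For any constant $C'$, a regular function can be approximated in $C^1$ on the cube within $\exp(-\Lambda^{C'})$ by a polynomial of degree $\Lambda^{O(1)}$.

(iii) Let $P\succeq0$ on $S$, and let $\hat P$ be a polynomial of degree $\Lambda^{O(1)}$ with $|P-\hat P|=O(e^{-\Lambda})$ on the cube. For small $\varepsilon$, we have $\hat P+\varepsilon^2\in Q_d(S)$ with $d=\Lambda^{O(1)}$.

*Proof.* (i) Let $\delta$ be the assumed lower bound. The Łojasiewicz inequality [26, Cor. 2.6.7] bounds $\operatorname{dist}(\xi,S)$ on the cube by a constant times a positive power of $\max_i\max(0,-g_i(\xi))$. Together with the Lipschitz bound on $P$, it gives $\eta=\Lambda^{-O(1)}$ such that every point of $\operatorname{spt}\chi$ satisfies either $P\ge\delta/2$ or $g_i<-\eta$ for some $i$.

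Choose regular cutoffs $\vartheta_i$ equal to one where $g_i\le-\eta$ and zero where $g_i\ge0$. For a sufficiently large $M=\Lambda^{O(1)}$, the function $P_1=P-M\sum_{i\ge1}g_i\vartheta_i^2$ is at least $\delta/2$ on $\operatorname{spt}\chi$. Thus $\chi\sqrt{P_1}$, extended by zero, is regular, and
$$\chi^2P=(\chi\sqrt{P_1})^2+M\sum_{i\ge1}g_i(\chi\vartheta_i)^2 .$$

(ii) The Chebyshev coefficients of $\varphi$ are, up to normalization, the Fourier coefficients of $\varphi(\cos\xi_1,\dots,\cos\xi_n)$. Integrating by parts $k$ times bounds the coefficient of index $\alpha\neq0$ by $\Lambda^{C(1+k)}(k!)^2\|\alpha\|_\infty^{-k}$. Optimizing in $k$ gives the bound
$$\Lambda^{O(1)}\exp\!\big(-(\|\alpha\|_\infty/\Lambda^{O(1)})^{1/2}\big).$$
The Chebyshev products $T_\alpha=\prod_iT_{\alpha_i}(\xi_i)$ satisfy $|\nabla T_\alpha|\le|\alpha|^2$. Truncating the series therefore gives the claim.

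(iii) Approximate the functions being squared by their truncated series. This gives an SOS certificate on $S$ of degree $\Lambda^{O(1)}$ that differs from $\hat P$ by $O(e^{-\Lambda})$ on the cube. The absolute values of the Chebyshev coefficients of the difference sum to at most $\Lambda^{O(1)}e^{-\Lambda}$. This is at most $\varepsilon^2$ for small $\varepsilon$, because $\Lambda\ge1/\varepsilon$.

It remains to see that $1\pm T_\alpha\in Q_{2|\alpha|}(S)$. This follows from
$$1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12\sum_i(1-T_{\alpha_i}^2)\prod_{k<i}T_{\alpha_k}^2 ,$$
since $1-T_{\alpha_i}^2$ is $1-\xi_i^2$ times a square. ∎

**Lemma 14.** There is a constant $C$ such that the following hold for all small $\varepsilon$.

(i) There is a smooth family $\Psi\ge0$ such that $-\Psi$ satisfies (3a)–(3c), and $\bar\Psi_j(0,\cdot)>0$ on $D_j\setminus X_{(0,j)}^{C\varepsilon}$.

(ii) For $d\ge\Lambda^C$, problem $(D_d)$ has a feasible point of cost at most $\lambda(X_0^{C\varepsilon})+C\varepsilon$.

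*Proof.* **The bumps.** At step $l$, let $j$ be the mode of $z_l$, and take $p,\omega_0$ from (R2). Define
$$s(z)=p\cdot(z-z_l)-\frac{|z-z_l|^2}{\varepsilon},\qquad\sigma=1+\frac s\kappa,\qquad\psi_l=E(\sigma)^2,\qquad\chi=\frac{E(\sigma)}{\sigma\sqrt\kappa}.$$
Then $\nabla\psi_l=\chi^2\nabla s$ and $\psi_l=\kappa\sigma^2\chi^2$. Choose a regular cutoff $0\le a(\omega)\le1$ equal to one on $B(\omega_0,\rho)$ and zero outside $B(\omega_0,2\rho)$. Put $b_l=\psi_la^2$, and set $\psi_l=b_l=0$ in all other modes. These functions satisfy the regularity bounds on the whole space.

The support of $\psi_l$ is $\{s\ge-\kappa\}\subset B(z_l,2\varepsilon)$. Since $|\nabla s|\le7$ on $B(z_l,3\varepsilon)$,
$$\operatorname{dist}(z,\operatorname{spt}\psi_l)\le\rho\quad\Longrightarrow\quad|z-z_l|<3\varepsilon\ \text{ and }\ s(z)\ge-2\kappa .\tag{4}$$
On $B(z_l,2\rho)$ we have $s\ge-4\rho=-\kappa/2$, so $\psi_l\ge e^{-2}$.

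Write $\psi_{<l}=\sum_{i<l}\psi_i$ and $\bar b_{<l}=\sum_{i<l}\bar b_i$. Then
$$\psi_{<l}\ge e^{-2}\ \text{ on }Z\setminus K^l,\qquad \bar b_{<l}\ge e^{-2}m(\rho)^2\ \text{ on }(\mathcal T\times D)\setminus A(K^l).\tag{5}$$
For the second inequality, some $(t,x,\theta)$ lies in an earlier ball $B(z_i,\rho)$. Hence $\psi_i(t,x,\cdot)\ge e^{-2}$ on $B(\theta,\rho)$, and the averages over $\theta$ and $\omega$ each cost at most a factor $m(\rho)$.

**The flow constraint.** We have
$$\mathcal L_jb_l=(a\chi)^2\big(\nabla s\cdot F_j-\kappa\sigma^2\big)+\langle\nu_j,a^2\rangle\psi_l .$$
Consider a point of $Z_j\times U_j\times\Omega_j$ within distance $\rho$ of $\operatorname{spt}(a\chi)$. If $z\in K_j^l$, the empty ball in (R2) gives $s(z)\le-|z-z_l|^2/(2\varepsilon)$. With (4), this yields
$$|z-z_l|\le2c_0\varepsilon^2,\qquad|\nabla s-p|\le4c_0\varepsilon,\qquad|\sigma|\le1 .$$
Also $|\omega-\omega_0|\le3\rho$. Therefore
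$$\nabla s\cdot F_j-\kappa\sigma^2\ge\varepsilon-4Lc_0\varepsilon-L(2c_0\varepsilon^2+3\rho)-\kappa\ge\varepsilon/2 .$$
If instead $z\notin K_j^l$, then $\psi_{<l}\ge e^{-2}$ by (5). For a sufficiently large $M=\Lambda^{O(1)}$, the function
$$P=\nabla s\cdot F_j-\kappa\sigma^2+M\psi_{<l}$$
is thus at least $\varepsilon/2$ in both cases. Lemma 13(i) gives $(a\chi)^2P\succeq0$.

Choose $M_1=\Lambda^{O(1)}$ with $M_1\ge1+M\sup\chi^2$. Each $(M_1-Ma^2\chi^2)\psi_i$ is then the square of a regular function. Consequently, on the sets in (3a),
$$\mathcal Lb_l\succeq m(\rho)\,\psi_l-M_1\psi_{<l}.\tag{6}$$

**The target constraint.** By (R1) and (4), no point of $Y_j\times\Theta_j\times\Omega_j$ is within $\rho$ of $\operatorname{spt}b_l$. The hypothesis of Lemma 13(i) is vacuous for $P=-1$. Hence, on the sets in (3b),
$$-b_l\succeq0 .\tag{7}$$

**The guard constraint.** Let $e=(j,k)$, and consider a point of the set in (3c) within $\rho$ of $\operatorname{spt}b_l$. By (R1) and (4), its $(t,x)$ component is outside $Y_j(A(K^l))$. Its reset therefore lies outside $A(K^l)_k$. By (5), the function $H=\bar b_{<l}\circ R_e$ is at least $e^{-2}m(\rho)^2$ there.

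Put $M_2=4e^2/m(\rho)^2$ and $\zeta=E(\sigma)a$, so that $b_l=\zeta^2$ and $0\le\zeta\le1$. In the identity
$$M_2H-\zeta^2=\zeta^2\big(\tfrac12M_2H-1\big)+\tfrac12M_2(2-\zeta^2)H,\tag{8}$$
Lemma 13(i) applies to the first term on the right. The second term is an integral of squares of regular functions. Hence, on the sets in (3c),
$$M_2\,\bar b_{<l}\circ R_e\succeq b_l .\tag{9}$$
Relations (6), (7) and (9) hold trivially in the modes where $b_l=0$.

**Summation.** Set
$$\Gamma=\max\{2,\ 2M_1/m(\rho),\ 2M_2/\beta\},\qquad\Psi=\sum_{l=1}^N\Gamma^{N-l}b_l .$$
The coefficients are at most $\exp(\Lambda^{O(1)})$, and $\sum_{l>i}\Gamma^{N-l}\le2\Gamma^{N-i-1}$. Summing (6), (7) and (9) gives, on the respective sets,
$$
\begin{aligned}
\mathcal L\Psi&\succeq\sum_i\Gamma^{N-i}\big(m(\rho)-2M_1/\Gamma\big)\psi_i\succeq0,\\
-\Psi&\succeq0,\\
\beta\,\bar\Psi\circ R_e-\Psi&\succeq\sum_i\Gamma^{N-i}\big(\beta-2M_2/\Gamma\big)\,\bar b_i\circ R_e\succeq0 .
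\end{aligned}
$$
By (5), $\bar\Psi>0$ on $(\mathcal T\times D)\setminus A$. Together with Lemma 12, this proves (i).

**The initial constraint.** Let $A_{0,j}=\{x\mid(0,x)\in A_j\}$. Mollifying an indicator function gives a regular $0\le\zeta_j\le1$ that vanishes within distance $\varepsilon/2$ of $A_{0,j}$ and equals one at distance at least $\varepsilon$. Apply (5) and (8) with $\zeta=\zeta_j$ and $H=\bar b_{<N+1}(0,\cdot)$. Since the coefficients of $\Psi$ are at least one, we obtain $M_2\bar\Psi_j(0,\cdot)\succeq\zeta_j^2$ on $D_j$.

Thus, for
$$v_j^*=-M_2\Psi_j,\qquad w_j^*=1+\varepsilon-\zeta_j^2,$$
all five left sides in (3) are $\succeq0$. By Lemma 12, the cost is at most $\lambda(X_0^{C\varepsilon})+O(\varepsilon)$.

**Passage to polynomials.** By Lemma 13(ii), there are polynomials $\hat v,\hat w$ of degree $\Lambda^{O(1)}$ within $e^{-\Lambda}$ of $v^*,w^*$ in $C^1$. For $\hat v$, approximate on a fixed larger cube that contains the images of the cube under all resets. Each left side in (3) then changes by $O(e^{-\Lambda})$ on the cube. By Lemma 13(iii), it belongs to $Q_d$ after $\varepsilon^2$ is added, with $d=\Lambda^{O(1)}$.

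Take $h$ from Lemma 5 and a constant $h_0>\max|h|$, and set
$$v=\hat v+\varepsilon h,\qquad w=\hat w+\varepsilon h_0 .$$
This adds to each left side $\varepsilon$ times a fixed polynomial that is strictly positive on the corresponding set. Putinar's theorem [20] states that, under the bounds in Assumption 2, every strictly positive polynomial belongs to some $Q_{d_0}$. Each added term therefore lies in $c\varepsilon+Q_{d_0}$ for fixed $c>0$ and $d_0$. For $\varepsilon\le c$, the pair $(v,w)$ is feasible for $(D_d)$. Its cost exceeds that of $(v^*,w^*)$ by $O(\varepsilon)$, which proves (ii). ∎
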